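# The backward error of a complex quadratic matrix equation has no spurious local minima, and a safeguarded Newton method solves generic equations from every starting matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $AX^2+BX+C=0$ in complex $n\times n$ matrices. For arbitrary coefficients, every local minimizer of the backward error, and even every second-order stationary point, is shown to be a solvent. The same holds for the Frobenius norm of the residual if $A$ is nonsingular and $A^{-1}B$ has distinct eigenvalues. The result extends to invariant pairs of matrix polynomials with nonsingular leading coefficient, and hence to invariant subspaces of arbitrary complex matrices.

We use it to safeguard Newton's method with exact line searches and Šamanskii steps. If $A$ is nonsingular, the backward error then tends to zero from every starting matrix. If there are $2n$ distinct eigenvalues whose eigenvectors satisfy the Haar condition, the iterates converge cubically to a solvent from every starting matrix. Without the safeguard, the method diverges on an open set of real starting matrices, even for an overdamped $2\times2$ equation.

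*MSC:* 65F30; 65H10; 15A24

*Keywords:* Quadratic matrix equation; Solvent; Backward error; Invariant pair; Newton's method; Exact line search; Global convergence

## 1. Introduction

This paper concerns the equation

$$F(X)=AX^2+BX+C=0,\qquad A,B,C,X\in\mathbb C^{n\times n},\tag{1.1}$$

which arises in damped vibrations and in quasi-birth–death processes. A solution is called a *solvent*. It is *simple* if the derivative $F'(X)[E]=AEX+(AX+B)E$ is nonsingular there. We say that (1.1) is *of Haar type* if $A$ is nonsingular, $\lambda^2A+\lambda B+C$ has $2n$ distinct eigenvalues, and any $n$ of the $2n$ eigenvectors are linearly independent. This is the generic case, and such an equation has exactly $\binom{2n}{n}$ solvents [9].

Newton's method for (1.1) was analyzed locally by Davis [5] and by Kratz and Stickel [13]. Higham and Kim [10] added an exact line search, which minimizes the residual norm $\|F(X+tE)\|_F$ over $t\in[0,2]$ along the Newton direction $E$. Long, Hu and Zhang [14] switch from that method to Newton or Šamanskii steps once the residual is small. They obtain cubic convergence and attribute global convergence properties to their algorithms. Another globalized Newton-type method is given in [15]. Kim [12] minimizes the residual by conjugate gradients and singles out the question on which all these methods depend: are the minimizers solvents?

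Convergence from prescribed starting matrices is known when the equation has an order structure, as for Markov chains [8] and symmetric Riccati equations [2]. For polynomial systems satisfying properness or genericity assumptions, there are modified Newton methods that converge from almost every point [11,18]. For a general equation (1.1), however, the usual descent arguments meet two obstacles. The iterates may approach a matrix where $F'$ is singular, or they may escape to infinity.

For instance, the overdamped equation

$$X^2+\begin{pmatrix}4&0\\0&5\end{pmatrix}X+\begin{pmatrix}2&1\\1&4\end{pmatrix}=0\tag{1.2}$$

is of Haar type and has six real simple solvents. Yet on an open set of real starting matrices, Newton's method with exact line searches tends to infinity while the residual norm stays at least $1$ (Example 5.1).

We make two contributions. The first is that singular derivatives create no local minima of the backward error over $\mathbb C$.

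- For arbitrary $A,B,C$, every stationary point of the backward error that is not a solvent has a direction of negative curvature. The same holds for the residual norm if $A$ is nonsingular and $A^{-1}B$ has distinct eigenvalues (Theorem 3.1).
- The statement for the backward error also holds for invariant pairs of any size and matrix polynomials of any degree with nonsingular leading coefficient (Theorem 3.2). This covers the limits at infinity for (1.1). It also covers invariant subspaces of every complex matrix, however nonnormal or defective (Corollary 3.1).

For a single eigenpair, this corresponds to the classical fact that the resolvent norm has no local maximum [19]. To our knowledge, the results are new for solvents and for invariant subspaces of higher dimension of general matrices.

The second contribution is a safeguard for the method of [14]. For every equation of Haar type, the safeguarded method converges cubically to a solvent from *every* starting matrix, including those where $F'$ is singular. For every equation with nonsingular $A$, it drives the backward error to zero (Theorem 4.1). A cheaper version uses only directions computable in $O(n^3)$ operations. It converges from every starting matrix for all equations outside a set of measure zero (Theorem 4.2).

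Section 2 contains the lemmas, and Section 3 treats stationary points. The two algorithms are analyzed in Section 4. Examples follow in Section 5 and conclusions in Section 6.

## 2. Notation and lemmas

We write $\|\cdot\|$ for the Frobenius norm and $[P;Q]$ for $P$ stacked above $Q$. If $V$ has full column rank, then $V^+=(V^*V)^{-1}V^*$. The solution of $\Delta V=R$ of least norm is $\Delta=RV^+$.

**Definition 2.1.** A point is *second-order stationary* for a smooth real function on an open subset of $\mathbb C^d=\mathbb R^{2d}$ if the gradient vanishes and the Hessian is positive semidefinite there. Every local minimizer has this property.

**Definition 2.2** (cf. [10]). For weights $\alpha,\beta\ge0$, the *backward error* of $X$ is

$$\eta_{\alpha,\beta}(X)=\min\bigl\{\|[\Delta_0,\Delta_1,\Delta_2]\|:(A+\alpha\Delta_2)X^2+(B+\beta\Delta_1)X+C+\Delta_0=0\bigr\}.$$

Thus $\eta_{\alpha,\beta}(X)=\|F(X)[I;\beta X;\alpha X^2]^+\|$, and $\eta_{0,0}$ is the residual norm. When no weights are mentioned, the backward error means

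$$\eta(X)=\eta_{0,1}(X)=\|F(X)(I+X^*X)^{-1/2}\|.$$

The first lemma is the algebraic core of the paper.

**Lemma 2.1.** *Let $X$ and $Y$ be complex square matrices, possibly of different orders. If $XL=LY$ and $L\ne0$, then there is a matrix $K$ with $YK=KX$ such that $KL\ne0$ or $LK\ne0$.*

**Proof.** We may assume that $X$ and $Y$ are in upper Jordan form, with blocks $X_i$ and $Y_j$. Choose a nonzero block $L_{ij}$ of $L$. Since $X_iL_{ij}=L_{ij}Y_j$, the blocks $X_i$ and $Y_j$ have the same eigenvalue. Let their orders be $p$ and $q$.

Let $K$ have the single nonzero block $K_{ji}$, equal to $[I_p;0]$ if $p\le q$ and to $[0,I_q]$ if $p>q$. In both cases $YK=KX$. In the first case $K_{ji}$ is injective, so $(KL)_{jj}=K_{ji}L_{ij}\ne0$. In the second it is surjective, so $(LK)_{ii}=L_{ij}K_{ji}\ne0$. ∎

The next lemma is a matrix form of the curvature computation for the norm of a holomorphic section (cf. [7]). We prove it directly.

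**Lemma 2.2.** *Let $R(z)$ and $V(z)$ be holomorphic matrix functions near $z_0$, each with $m$ columns, and let $V(z_0)$ have rank $m$. Put $f(z)=\|R(z)V(z)^+\|^2$. With symbols that have no argument evaluated at $z_0$, define*

$$\Delta=RV^+,\qquad L=(V^*V)^{-1}R^*,\qquad \Pi=I-VV^+,\qquad \hat R(z)=R(z)-\Delta V(z).$$

*Then, for every direction $v$ and small complex $t$,*

$$f(z_0+tv)=f(z_0)+2\operatorname{Re}\bigl(t\operatorname{tr}(L\hat R'[v])\bigr)+|t|^2a(v)+\operatorname{Re}\bigl(t^2b(v,v)\bigr)+O(|t|^3),\tag{2.1}$$

*where*

$$a(v)=\|\hat R'[v]V^+\|^2-\|\Pi V'[v]L\|^2,$$

$$b(u,v)=\operatorname{tr}\bigl(\hat R''[u,v]L-\hat R'[u]V^+V'[v]L-\hat R'[v]V^+V'[u]L\bigr).$$

*Moreover:*

(i) *$z_0$ is stationary if and only if $\operatorname{tr}(L\hat R'[v])=0$ for all $v$.*

(ii) *If $z_0$ is second-order stationary and $\hat R'[u]=0$, then $\Pi V'[u]L=0$. If in addition $V'[u]L=0$, then $\operatorname{tr}(L\hat R''[u,v])=0$ for all $v$.*

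**Proof.** We have $\hat R(z_0)=0$ and $\Delta^*=VL$. Put $\Pi(z)=I-V(z)V(z)^+$. Then $R(z)V(z)^+=\Delta(I-\Pi(z))+\hat R(z)V(z)^+$, so

$$f(z)=\|\Delta\|^2-\|\Pi(z)VL\|^2+2\operatorname{Re}\operatorname{tr}\bigl(\hat R(z)V(z)^+VL\bigr)+\|\hat R(z)V(z)^+\|^2.$$

For $z=z_0+tv$,

$$\Pi(z)V=-\Pi(z)(V(z)-V)=-t\,\Pi V'[v]+O(|t|^2),$$

$$V(z)^+V=I-V(z)^+(V(z)-V)=I-tV^+V'[v]+O(|t|^2).$$

Substitution gives (2.1), and (i) follows.

Under the hypotheses of (ii), the real quadratic form $q(v)=a(v)+\operatorname{Re}b(v,v)$ is nonnegative, while

$$q(u)+q(iu)=2a(u)=-2\|\Pi V'[u]L\|^2.$$

Hence $\Pi V'[u]L=0$ and $q(u)=0$. A zero of a nonnegative quadratic form is orthogonal to every vector in the associated bilinear form. The part of this bilinear form coming from $a$ vanishes at $(u,v)$, because $\hat R'[u]=0$ and $\Pi V'[u]L=0$. So $\operatorname{Re}b(u,v)=0$ for all $v$. Replacing $v$ by $iv$ gives $b(u,v)=0$, which proves the last assertion. ∎

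To handle unbounded sequences we use invariant pairs [3] and their backward error (cf. [1]).

**Definition 2.3.** Let $P(\lambda)=\sum_{j=0}^{\ell}A_j\lambda^j$ have $n\times n$ coefficients, with $\ell\ge1$ and $A_\ell$ nonsingular. For $(W,S)\in\mathbb C^{n\times m}\times\mathbb C^{m\times m}$ put

$$V=[W;WS;\dots;WS^{\ell-1}],\qquad R=\sum_{j=0}^{\ell}A_jWS^j.$$

The pair is *minimal* if $V$ has rank $m$, *normalized* if $V^*V=I$, and *invariant* if $R=0$. On the open set of minimal pairs define

$$f(W,S)=\|RV^+\|^2.\tag{2.2}$$

This is the squared norm of the smallest change of $A_0,\dots,A_{\ell-1}$ that makes the pair invariant.

For nonsingular $G$, the linear substitution $(W,S)\mapsto(WG,G^{-1}SG)$ preserves $f$. Every minimal pair can be normalized in this way.

Fix a normalized pair $z_0=(W,S)$ and use the notation of Lemma 2.2. Then $L=R^*$, and $\hat R$ is the residual function of a polynomial with coefficients $\hat A_j$, where $\hat A_\ell=A_\ell$. Let $M$ be its companion matrix, with identity blocks on the superdiagonal and last block row $-A_\ell^{-1}[\hat A_0,\dots,\hat A_{\ell-1}]$. Put $J=[0;\dots;0;A_\ell^{-1}]$. Every pair $z=(\tilde W,\tilde S)$ satisfies

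$$V(z)\tilde S-MV(z)=J\hat R(z).\tag{2.3}$$

In particular, $MV=VS$. Complete $V$ to a unitary matrix $[V,U]$ and write

$$MU=VT+UY.\tag{2.4}$$

**Lemma 2.3.** *Let a matrix $K$ and a scalar $\sigma$ satisfy*

$$YK-KS=\sigma U^*JR.\tag{2.5}$$

*Let $W_1$ be the top block of $UK$, let $S_1=TK-\sigma V^*JR$, and put $u=(W_1,S_1)$. Then $V'[u]=UK$ and $\hat R'[u]=-\sigma R$.*

**Proof.** Put $V_1=UK$. By (2.4) and (2.5),

$$V_1S+VS_1-MV_1=-\sigma JR.$$

The first $\ell-1$ block rows of this identity say that $(V_1)_{j+1}=(V_1)_jS+WS^jS_1$, with blocks numbered from $0$. This is the product rule for $WS^{j+1}$, so $V_1=V'[u]$. Differentiating (2.3) now gives $J\hat R'[u]=-\sigma JR$, and $J$ is injective. ∎

**Lemma 2.4.** *If the normalized pair $z_0$ is stationary for $f$, there is a matrix $\Lambda$ with*

$$\Lambda J=L,\qquad \Lambda M=S\Lambda,\qquad \Lambda V=0.\tag{2.6}$$

*The matrix $L_0=\Lambda U$ satisfies $SL_0=L_0Y$. If $YK=KS$ and $KL=0$, then $K\Lambda=0$.*

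**Proof.** Put $\Lambda_r=\sum_{j=r+1}^{\ell}S^{j-r-1}L\hat A_j$ for $-1\le r\le\ell-1$, and let $\Lambda=[\Lambda_0,\dots,\Lambda_{\ell-1}]$. Then $\Lambda J=L$. Direct differentiation gives, for $v=(W_v,S_v)$,

$$\operatorname{tr}(L\hat R'[v])=\operatorname{tr}(\Lambda_{-1}W_v)+\operatorname{tr}(\Lambda VS_v).\tag{2.7}$$

Stationarity therefore means that $\Lambda_{-1}=0$ and $\Lambda V=0$. Block $r$ of $\Lambda M$ is then $\Lambda_{r-1}-L\hat A_r=S\Lambda_r$, which proves (2.6). Multiplying (2.4) by $\Lambda$ gives $SL_0=L_0Y$.

Finally, if $YK=KS$ and $KL=0$, then $K\Lambda M^jJ=KS^jL=Y^jKL=0$ for all $j\ge0$. The matrix $[J,MJ,\dots,M^{\ell-1}J]$ is block antitriangular with antidiagonal blocks $A_\ell^{-1}$. It is nonsingular, so $K\Lambda=0$. ∎

We also need two standard facts about semialgebraic sets.

**Lemma 2.5** ([4, Sections 2.6, 2.8 and 9.3]).

(i) *(Łojasiewicz inequality.) Let $f,\omega\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $f=0$ wherever $\omega=0$. Then $\omega\ge cf^N$ for some $c>0$ and some integer $N\ge2$.*

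(ii) *If a semialgebraic map has a domain of dimension at most $d$, and all its nonempty fibers have dimension at least $e$, then the closure of its image has dimension at most $d-e$.*

## 3. Stationary points of the backward error

**Theorem 3.1.** *Let $X\in\mathbb C^{n\times n}$ be second-order stationary for $\eta_{\alpha,\beta}^2$. Then $F(X)=0$ in each of the following cases:*

(i) *$\beta>0$, with $\alpha\ge0$ and $A,B,C$ arbitrary;*

(ii) *$\alpha=\beta=0$, $A$ is nonsingular, and $A^{-1}B$ has $n$ distinct eigenvalues.*

**Proof.** Apply Lemma 2.2 with $R=F$ and $V=[I;\beta X;\alpha X^2]$. It suffices to show that $L=0$. The function $\hat R$ is a quadratic of the form (1.1), with coefficients $\hat A,\hat B,\hat C$. Put $G=\hat AX+\hat B$ and

$$\mathcal N=\ker\hat R'=\{K:\hat AKX+GK=0\}.$$

Stationarity gives

$$XL\hat A+LG=0.\tag{3.1}$$

Let $K\in\mathcal N$. By Lemma 2.2(ii), the columns of $V'[K]L$ lie in the range of $V$. Their top block is zero, so $V'[K]L=0$. The same lemma then gives $\operatorname{tr}(L\hat A(KE+EK))=0$ for all $E$. Thus

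$$\beta KL=0,\qquad L\hat AK+KL\hat A=0\qquad(K\in\mathcal N).\tag{3.2}$$

(i) Here $KL=0$ and $L\hat AK=0$ for all $K\in\mathcal N$.

Suppose first that the pencil $\lambda\hat A+G$ is regular. Take its Weierstrass form

$$T_1(\lambda\hat A+G)T_2=\operatorname{diag}(\lambda I-Y,\ \lambda N+I),$$

with $N$ nilpotent, and write $LT_1^{-1}=[L_1,L_2]$. Equation (3.1) becomes $XL_1=L_1Y$ and $L_2=-XL_2N$. Iterating the second identity gives $L_2=0$. Whenever $YK_1=K_1X$, the matrix $T_2[K_1;0]$ belongs to $\mathcal N$, so $K_1L_1=0$ and $L_1K_1=0$. Lemma 2.1 yields $L_1=0$.

Suppose next that the pencil is singular. Then $(\lambda\hat A+G)p(\lambda)=0$ for some vector polynomial $p(\lambda)=\sum_jp_j\lambda^j$ whose entries have no common zero. For each vector $r$, the matrix $K_r=\sum_jp_jr^*X^j$ belongs to $\mathcal N$.

The common kernel of the matrices in $\mathcal N$ contains the range of $L$. It is invariant under $X$, because $K\in\mathcal N$ implies $KX\in\mathcal N$. If $L\ne0$, it therefore contains an eigenvector $r$ of $X$, with some eigenvalue $\lambda$. But $K_rr=\|r\|^2p(\lambda)\ne0$, a contradiction.

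(ii) Now $\hat A=A$ and $\hat B=B$. Put $L_1=LA$ and $Y=-X-A^{-1}B$. Then $XL_1=L_1Y$ and $\mathcal N=\{K:YK=KX\}$. For $K\in\mathcal N$, (3.2) allows us to define

$$Z=L_1K=-KL_1.$$

The first expression commutes with $X$ and the second with $Y$. Hence $Z$ commutes with $A^{-1}B$, which has distinct eigenvalues, and so $Z$ is diagonalizable. Also $KZ\in\mathcal N$, and (3.2) applied to $KZ$ gives

$$0=L_1KZ+KZL_1=(L_1K)^2+(KL_1)^2=2Z^2.$$

Therefore $Z=0$ for every $K\in\mathcal N$. Lemma 2.1 gives $L_1=0$. ∎

**Theorem 3.2.** *Let $P$ be a complex $n\times n$ matrix polynomial of degree $\ell\ge1$ with nonsingular leading coefficient, and let $1\le m\le\ell n$. Every minimal pair that is second-order stationary for (2.2) is an invariant pair.*

**Proof.** Normalize the pair and take $\Lambda$ and $L_0$ from Lemma 2.4. If $m=\ell n$, then $\Lambda V=0$ gives $\Lambda=0$, and so $R^*=L=0$. Assume that $m<\ell n$.

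By (2.3) and (2.6), every pair $z=(\tilde W,\tilde S)$ satisfies

$$\operatorname{tr}(L\hat R(z))=\operatorname{tr}\bigl(\Lambda(V(z)-V)(\tilde S-S)\bigr).$$

Consequently,

$$\operatorname{tr}(L\hat R''[u,v])=\operatorname{tr}(\Lambda V'[u]S_v)+\operatorname{tr}(\Lambda V'[v]S_u).\tag{3.3}$$

Let $YK=KS$, and let $u$ be the direction of Lemma 2.3 with $\sigma=0$. Then $\hat R'[u]=0$, $V'[u]=UK$ and $S_u=TK$. Lemma 2.2(ii) gives $UKL=0$. By Lemma 2.4 we get $K\Lambda=0$, and in particular $KL_0=0$.

Since $V'[u]L=0$, Lemma 2.2(ii) also shows that (3.3) vanishes for all $v$. Its last term is $\operatorname{tr}(K\Lambda V'[v]T)=0$. Hence $\operatorname{tr}(L_0KS_v)=0$ for every $S_v$, that is, $L_0K=0$.

Thus $KL_0=0$ and $L_0K=0$ whenever $YK=KS$. Lemma 2.1 forces $L_0=0$. Together with $\Lambda V=0$, this gives $\Lambda=0$, and so $R^*=\Lambda J=0$. ∎

**Corollary 3.1.** *Let $M_0\in\mathbb C^{n\times n}$ and $1\le m\le n$. For an $m$-dimensional subspace $\mathcal W\subseteq\mathbb C^n$ with orthogonal projector $Q$, put $\phi(\mathcal W)=\|(I-Q)M_0Q\|^2$. Every second-order stationary point of $\phi$ on the Grassmannian is an invariant subspace of $M_0$.*

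**Proof.** Take $P(\lambda)=M_0-\lambda I$, and let the columns of $W$ be a basis of $\mathcal W$. Then

$$f(W,S)=\phi(\mathcal W)+\|QM_0Q-WSW^+\|^2.$$

The last term attains its minimum, zero, at $S=W^+M_0W$. A second-order stationary point of $\phi$ thus gives one of $f$, and Theorem 3.2 applies. ∎

For almost every equation, the directions of negative curvature are easy to find. The next theorem shows that every nonzero solution of $YK=KS$ gives one, up to a factor $i$. From now on $\ell=2$, $m=n$ and $P(\lambda)=\lambda^2A+\lambda B+C$.

**Theorem 3.3.** *Fix a nonsingular $A$. For all $(B,C)$ outside a closed semialgebraic set of real codimension at least two, the following holds. At every stationary normalized pair with $R\ne0$, every nonzero solution of $YK=KS$ satisfies $KL\ne0$.*

**Proof.** Let $\Sigma$ be the set of triples $(S,Y,L_0)$ of $n\times n$ matrices such that $SL_0=L_0Y$ and some $K\ne0$ satisfies $YK=KS$ and $KL_0=0$. We first show that

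$$\dim_{\mathbb C}\Sigma\le2n^2-1.\tag{3.4}$$

The matrices $L_0$ of rank $r$ form a set of dimension $r(2n-r)$. After changes of basis, each equals $\operatorname{diag}(I_r,0)$. The equation $SL_0=L_0Y$ then says that $S_{21}=0$, $Y_{12}=0$ and $S_{11}=Y_{11}$. These conditions define a linear space of dimension $2n^2-r(2n-r)$.

The existence of $K$ is an algebraic condition on this space. It fails for $S=\operatorname{diag}(0,I_{n-r})$ and $Y=\operatorname{diag}(0,2I_{n-r})$, because then $YK=KS$ implies $KL_0=K$. This proves (3.4).

Next, let $\mathcal T$ be the set of tuples $(S,Y,L_0,T,Z)$ with $(S,Y,L_0)\in\Sigma$, $T\in\mathbb C^{n\times n}$ and $Z\in\mathbb C^{2n\times n}$, such that $[Z,NZ]$ is nonsingular, where

$$N=\begin{pmatrix}S&T\\0&Y\end{pmatrix}.$$

By (3.4), $\mathcal T$ has real dimension at most $10n^2-2$.

For each tuple there is a unique nonsingular $\Omega$ such that $\Omega Z=J$ and $\Omega N\Omega^{-1}$ has first block row $[0,I]$. It is

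$$\Omega=[\Omega_1;\Omega_1N],\qquad \Omega_1=[0,A^{-1}][Z,NZ]^{-1}.$$

Write the second block row of $\Omega N\Omega^{-1}$ as $-A^{-1}[\hat C,\hat B]$, and map the tuple to

$$[C,B]=[\hat C,\hat B]+\left(\Omega\begin{pmatrix}0&L_0\\0&0\end{pmatrix}Z\right)^*.\tag{3.5}$$

This map is semialgebraic.

The nonsingular block upper triangular matrices $g$, with diagonal blocks $g_1,g_2$ of order $n$, act on $\mathcal T$ by

$$N\mapsto gNg^{-1},\qquad Z\mapsto gZ,\qquad L_0\mapsto g_1L_0g_2^{-1}.$$

The action sends $\Omega$ to $\Omega g^{-1}$, so it preserves (3.5). It is free because $[Z,NZ]$ is nonsingular. Hence all nonempty fibers of (3.5) have real dimension at least $6n^2$. By Lemma 2.5(ii), the closure of the image has dimension at most $4n^2-2$, whereas the space of all $(B,C)$ has real dimension $4n^2$.

Finally, suppose that $(B,C)$ has a stationary normalized pair and a matrix $K\ne0$ with $YK=KS$ and $KL=0$. Lemma 2.4 shows that $(S,Y,L_0)\in\Sigma$. Take $T$ from (2.4) and $Z=[V,U]^*J$. The resulting tuple lies in $\mathcal T$, with $\Omega=[V,U]$. The last term of (3.5) is $(V\Lambda J)^*=(VL)^*=\Delta$. So $(B,C)$ belongs to the image. ∎

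## 4. Two globally convergent algorithms

Throughout this section $A$ is nonsingular and the arithmetic is exact and complex. A matrix $X$ is represented by the normalized pair

$$W=(I+X^*X)^{-1/2},\qquad S=W^{-1}XW.\tag{4.1}$$

Conversely, $f(W,S)=\eta(WSW^{-1})^2$ for every pair with nonsingular $W$.

The advantage of pairs is that *the normalized pairs with $f\le\kappa^2$ form a compact set*. Indeed, $V=[W;WS]$ has orthonormal columns and $\|R\|\le\kappa$. Hence

$$\|S\|=\|VS\|=\bigl\|[WS;\ A^{-1}(R-BWS-CW)]\bigr\|\tag{4.2}$$

is bounded.

A *Newton direction* at a normalized pair is a direction $u$ from Lemma 2.3 with $\|K\|^2+|\sigma|^2=1$. One always exists. If the Sylvester equation (2.5) is nonsingular, solve it with $\sigma=1$ and rescale. Otherwise take $\sigma=0$ and let $K$ be the normalized product of a right eigenvector of $Y$ and a left eigenvector of $S$ for a common eigenvalue. Equation (2.5) is analogous to the refinement equation for invariant subspaces [6].

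In the following algorithm, the two trial matrices are those of [10] and [14]. Searching along a direction of negative curvature is a standard device in optimization [16].

**Algorithm 4.1** (*Safeguarded Newton–Šamanskii method*).

- **step 0:** Choose $X_0\in\mathbb C^{n\times n}$ and $\theta\in(0,1)$. Put $k=0$.
- **step 1:** If $F(X_k)=0$, stop. If $F'(X_k)$ is singular, go to step 4.
- **step 2:** Solve $F'(X_k)[E]=-F(X_k)$ and $F'(X_k)[H]=-F(X_k+E)$. Let $t$ minimize $\|F(X_k+tE)\|$ on $[0,2]$.
- **step 3:** Let $\tilde X$ be whichever of $X_k+tE$ and $X_k+E+H$ has the smaller backward error. If $\eta(\tilde X)\le\theta\eta(X_k)$, put $X_{k+1}=\tilde X$, increase $k$, and go to step 1.
- **step 4:** Form the pair $z_k$ of $X_k$ by (4.1). Let $d_1=-\nabla f(z_k)$, let $d_2$ be a Newton direction, and let $d_3=id_2$. Let $d_4$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2f(z_k)$.
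- **step 5:** Search the segments $z_k+sd_j$, $-1\le s\le1$, omitting the finitely many points whose first component is singular. If $f_*$ is the infimum of $f$ there, take a point $(W,S)$ with $f(W,S)\le\frac12(f(z_k)+f_*)$.
- **step 6:** Put $X_{k+1}=WSW^{-1}$, increase $k$, and go to step 1.

An exact line search meets the requirement of step 5 whenever the infimum is attained. If the algorithm stops, we regard the sequence as constant from then on.

**Theorem 4.1.** *Let $A$ be nonsingular, and let $\{X_k\}$ be produced by Algorithm 4.1 from any $X_0$.*

(i) *If $\kappa$ bounds $\|A\|$, $\|A^{-1}\|$, $\|B\|$, $\|C\|$ and $\eta(X_0)$, then*

$$\eta(X_k)\le ck^{-\nu}\qquad(k\ge1),$$

*where $c,\nu>0$ depend only on $n$, $\kappa$ and $\theta$.*

(ii) *Every limit point of $\{X_k\}$ is a solvent. If some limit point $X_*$ is simple, then $X_k\to X_*$, steps 4–6 are used only finitely often, and $\|X_{k+1}-X_*\|=O(\|X_k-X_*\|^3)$.*

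(iii) *If (1.1) is of Haar type, then $\{X_k\}$ converges cubically to a solvent.*

**Proof.** (i) Let $\mathcal K$ consist of all $(A,B,C,W,S)$ whose coefficients obey the stated bounds and whose pair is normalized with $f\le\kappa^2$. By (4.2), $\mathcal K$ is compact, and it is semialgebraic. The values $f_k=\eta(X_k)^2$ do not increase, so all the pairs $z_k$ give points of $\mathcal K$. On $\mathcal K$ put

$$g=\|\nabla f\|,\qquad h=\max\{0,-\lambda_{\min}(\nabla^2f)\},$$

where derivatives are taken with respect to the pair.

Choose $\delta\in(0,1]$ so that all pairs at distance at most $\delta$ from those in $\mathcal K$ are minimal. Choose $\mu\ge1$ bounding the second and third derivatives of $f$ there, and so large that $g,h\le\mu\delta$ on $\mathcal K$.

By Taylor's theorem, the step $d_1/\mu$ lowers $f$ by at least $g^2/(2\mu)$. One of the two steps $\pm(h/\mu)d_4$ lowers it by at least $h^3/(3\mu^2)$. By continuity, these lower bounds for $f(z_k)-f_*$ hold even if the points concerned are omitted in step 5. Hence steps 4–6 lower $f$ by at least a fixed multiple of $g^2+h^3$.

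By Theorem 3.2, $g^2+h^3$ vanishes only where $f=0$. Lemma 2.5(i) therefore gives

$$f_{k+1}\le f_k-c_1f_k^N\tag{4.3}$$

for some $c_1>0$ and $N\ge2$. After decreasing $c_1$, this also holds when step 3 accepts, since then $f_{k+1}\le\theta^2f_k$ and $f_k\le\kappa^2$. As long as $f_{k+1}>0$, (4.3) and the convexity of $x\mapsto x^{1-N}$ give

$$f_{k+1}^{1-N}\ge f_k^{1-N}+c_1(N-1).$$

This proves (i) with $\nu=1/(2N-2)$.

(ii) The first assertion follows from (i) and the continuity of $\eta$. Near a simple solvent $X_*$, the operator $F'(X)^{-1}$ is bounded, and $\eta(X)$ lies between two positive multiples of $\|X-X_*\|$.

Suppose that $e=\|X_k-X_*\|$ is small. Then $E=O(e)$ and $F(X_k+E)=AE^2$, so $H=O(e^2)$ and

$$F(X_k+E+H)=A(EH+HE+H^2)=O(e^3).$$

This is the cubic estimate of [14]. Both trial matrices are within $O(e)$ of $X_*$, and $\eta(\tilde X)=O(e^3)$. Hence $\|\tilde X-X_*\|=O(e^3)$, and step 3 accepts. Once one iterate is close enough to $X_*$, the same argument applies to all later ones.

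(iii) By compactness and (i), a subsequence of the pairs (4.1) of the $X_k$ converges to a normalized invariant pair $(W,S)$. By (2.3), $S$ is a restriction of the companion matrix of (1.1), so it has $n$ distinct eigenvalues $\lambda_j$. Let $s_j$ be corresponding eigenvectors.

Since $Vs_j=[Ws_j;\lambda_jWs_j]\ne0$ and $R=0$, each $Ws_j$ is an eigenvector of $P$ for $\lambda_j$. The Haar condition makes these vectors independent, so $W$ is nonsingular. Thus $X_*=WSW^{-1}$ is a limit point of $\{X_k\}$.

With $Y_*=-X_*-A^{-1}B$ we have

$$P(\lambda)=A(\lambda I-Y_*)(\lambda I-X_*),\qquad F'(X_*)[E]=A(EX_*-Y_*E).$$

The $2n$ eigenvalues of $P$ are distinct, so $X_*$ and $Y_*$ have disjoint spectra. Hence $X_*$ is simple, and (ii) applies. ∎

The direction $d_4$ involves a real symmetric matrix of order $4n^2$. The other directions are much cheaper. By (2.7) the gradient is $2(\Lambda_{-1}^*,(\Lambda V)^*)$, and $d_2$ requires one Sylvester equation of order $n$. In the usual operation count, each costs $O(n^3)$, as does one evaluation of $f$. This motivates a second algorithm.

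**Algorithm 4.2** (*Safeguard without the Hessian*). Carry out Algorithm 4.1, using only $d_1,d_2,d_3$ in steps 4 and 5.

**Theorem 4.2.** *Fix a nonsingular $A$. For all $(B,C)$ outside a closed semialgebraic set of real codimension at least two, Algorithm 4.2 converges cubically to a solvent from every $X_0\in\mathbb C^{n\times n}$.*

**Proof.** An equation fails to be of Haar type exactly when its companion matrix has a multiple eigenvalue, or has an $n$-dimensional invariant subspace meeting $0\oplus\mathbb C^n$ nontrivially. Both conditions define algebraic sets of $(B,C)$, the second because the Grassmannian is projective.

These sets are proper. To see this, take $x_j=(1,j^2,\dots,j^{2n-2})^T$ for $1\le j\le2n$. The vectors $[x_j;jx_j]$ form a row-permuted Vandermonde matrix, so the equations $(j^2A+jB+C)x_j=0$ determine $(B,C)$. Any $n$ of the $x_j$ are independent, so this equation is of Haar type.

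Exclude these algebraic sets and the set in Theorem 3.3. It suffices to prove that $f_k\to0$, because the proofs of Theorem 4.1(ii) and (iii) then apply unchanged.

Suppose that $f_k\to f_\infty>0$. Then step 3 accepts only finitely often. By compactness, along a subsequence the pairs $z_k$ and the associated $U,K,\sigma$ all converge. We obtain a normalized pair $z$ with $f(z)=f_\infty$ and limiting directions $-\nabla f(z)$, $u$ and $iu$, where $u$ is a Newton direction at $z$.

We claim that $f$ decreases strictly for small positive steps along one of these directions. This is clear if $\nabla f(z)\ne0$. If $z$ is stationary, then

$$0=\operatorname{tr}(L\hat R'[u])=-\sigma\|R\|^2,$$

so $\sigma=0$ and $\|K\|=1$. Theorem 3.3 gives $a(u)=-\|KL\|^2<0$. By (2.1), the second derivatives of $f$ along $u$ and $iu$ have the negative sum $4a(u)$. This proves the claim.

By continuity, step 5 then lowers $f$ by a fixed positive amount at all large indices of the subsequence. This contradicts the convergence of $f_k$. ∎

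## 5. Examples

The examples are analytic. They show that the safeguard, the hypothesis in Theorem 3.1(ii), and complex arithmetic cannot simply be dropped.

**Example 5.1** (*Divergence without the safeguard*). Let $A=I_2$ and $B=\operatorname{diag}(0,1)$, and let $C=(c_{ij})$ be any real matrix with $c_{12}c_{21}\ne0$. We show that, on a nonempty open set of real starting matrices, Newton's method with exact line searches is well defined and satisfies

$$\|X_k\|\to\infty,\qquad \|F(X_k)\|\ge|c_{21}|\quad\text{for all }k.\tag{5.1}$$

Powell's classical example [17] shows failure at a finite singular point. Here the failure occurs at infinity.

Parametrize the real matrices with $x_{12}>0$ by

$$X=\begin{pmatrix}sq-y&1/s\\ sp&y\end{pmatrix},\qquad s>0.$$

Then $F(X)$ equals the polynomial

$$\Phi(s,p,q,y)=C+\begin{pmatrix}(sq-y)^2+p&q\\ sp(1+sq)&y^2+y+p\end{pmatrix},$$

whose Jacobian determinant at $s=0$ is $\pm p$. We work near the point $w_*=(0,p_*,-c_{12}/2,0)$, where $p_*\ne0$ is small and has the sign of $c_{21}$.

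The vector $(\dot s,\dot p,\dot q,\dot y)=-(\Phi')^{-1}\Phi$ is smooth near $w_*$, and $\dot s=-c_{21}/p_*<0$ at $w_*$. By the chain rule, the Newton correction is

$$E=\begin{pmatrix}\dot sq+s\dot q-\dot y&-\dot s/s^2\\ \dot sp+s\dot p&\dot y\end{pmatrix}.$$

The matrix $G=s^2E^2$ extends smoothly to $s=0$, where it equals $-\dot s^2\begin{pmatrix}p&q\\0&p\end{pmatrix}$. At $w_*$,

$$\langle\Phi,G\rangle=\operatorname{tr}(\Phi^TG)=\dot s^2\bigl(c_{12}^2/4-p_*(\operatorname{tr}C+2p_*)\bigr)>0.$$

All estimates below are uniform in a small neighborhood of $w_*$.

The line search minimizes $\|(1-t)\Phi+t^2s^{-2}G\|^2$ on $[0,2]$. This function has negative derivative at $0$, and comparison with its value at $0$ shows that a minimizer satisfies $t=O(s)$. The minimizer is therefore interior, and

$$(1-t)\|\Phi\|^2=(2t-3t^2)s^{-2}\langle\Phi,G\rangle+2t^3s^{-4}\|G\|^2.$$

Both terms on the right are positive, so $t=O(s^2)$. The last term is then $O(s^2)$, and hence $t/s^2$ lies between two positive constants.

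It follows that each step increases $x_{12}=1/s$ by at least a constant $c>0$. Since $p=x_{12}x_{21}$, $q=x_{12}\operatorname{tr}X$ and $y=x_{22}$, the changes in $p,q,y$ are

$$t\dot p+t^2e_{12}e_{21},\qquad t\dot q+t^2e_{12}\operatorname{tr}E,\qquad t\dot y.$$

Each is $O(s^2)$. While the iterates remain in the neighborhood,

$$\sum_k s_k^2\le\sum_{k\ge0}(s_0^{-1}+ck)^{-2}=O(s_0).$$

By induction, an orbit starting close enough to $w_*$ with $s_0>0$ never leaves the neighborhood. Along it $s_k\to0$, and the $(2,1)$ entry of $F(X_k)$ tends to $c_{21}$. As $\|F(X_k)\|$ is nonincreasing, (5.1) follows.

Now take $C=\begin{pmatrix}-2&1\\1&-2\end{pmatrix}$. The determinant of $P(\lambda)$ is $(\lambda^2-2)(\lambda^2+\lambda-2)-1$. It alternates in sign at $-3,-2,0,1,2$, so there are four distinct real eigenvalues. Two parallel eigenvectors would give a common eigenvector of $B$ and $C$, and there is none. So the equation is of Haar type, with six real solvents. Replacing $X$ by $X+2I$ turns it into (1.2) and merely translates the iterates.

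For (1.2), Algorithms 3.2 and 3.3 of [14] produce the same divergent iterates whenever their tolerances are below $1$. Algorithm 4.1 converges from every starting matrix.

**Example 5.2** (*Multiple eigenvalues of $A^{-1}B$*). Let $N=\begin{pmatrix}0&1\\0&0\end{pmatrix}$ and $F(X)=X^2+N^T$. With $\tau=\operatorname{tr}E$, we have $NE+EN=e_{21}I+\tau N$, and so

$$\|F(N+E)\|^2=1+2|e_{21}|^2+|\tau|^2+2\operatorname{Re}(e_{21}\tau)+O(\|E\|^3).$$

Thus $N$ is second-order stationary for the squared residual norm but is not a solvent. This equation has no solvent at all, since $-N^T$ has no square root. By Theorem 4.1, the iterates of Algorithm 4.1 tend to infinity while their backward errors tend to zero.

**Example 5.3** (*Real arithmetic*). For $F(x)=x^2+1$ we have $\eta(x)^2=1+x^2$ on the real line. So $0$ is a real local minimizer, and the direction of negative curvature is imaginary.

## 6. Conclusions

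Over the complex numbers, the backward error of a quadratic matrix equation has no local minima other than solvents. The same is true for invariant pairs of matrix polynomials with nonsingular leading coefficient, and for invariant subspaces. Newton's method with exact line searches is not globally convergent as it stands. With a safeguard based on the backward error, it converges from every starting matrix for every equation of Haar type, and it keeps the cubic rate of the Šamanskii step.

The bound in Theorem 4.1(i) is not explicit in $n$, and we make no claim that the algorithms are faster than the direct Schur method [9]. We also leave open whether the unsafeguarded method converges from almost every complex starting matrix for equations of Haar type.
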